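# Exact complexity of the model output space for networks of linear reservoirs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the volume of the output space of a linear reservoir model grows with sample size when hydrographs are matched up to a gauge tolerance. The growth rate is a complexity measure: it gives the exact rate at which the model loses its ability to explain a record of pure noise. For any number of reservoirs in series, and for any number in parallel, we obtain it in closed form at every tolerance. The series formula resembles Shannon's formula for a Gaussian channel, with an extra cotangent factor. It is a lower bound for every network, and is attained only by networks that respond exactly like a series. For arbitrary networks we find the sharp behavior at fine tolerance and for slow reservoirs. No piecewise smooth formula covers all networks. For three or more identical reservoirs in a row, each receiving rain, the complexity fails to be differentiable at a dense set of recession coefficients.

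**Key words** | complexity, linear reservoirs, model output space, Toeplitz matrices, total positivity, zonotopes

## INTRODUCTION

This paper asks how large the output space of a linear reservoir model is. We answer exactly for reservoirs in series and in parallel, and then determine how far the answer extends to other networks.

Following Pande *et al.* (2012), by output space we mean the set of hydrographs of length $N$ that a model with fixed parameters can produce from bounded rainfall. Those authors proposed the extent of this set as the complexity of the model. They estimated its volume for one reservoir by comparison with a ball. From their convergence bounds they concluded that fast reservoirs are more complex than slow ones, and parallel arrangements more complex than serial ones. The volume itself was not computed.

Discharge is observed with limited precision, so we include every record that stays within a band of width $\delta$ around some model output. The volume of this set, in units of $\delta^N$, grows like $e^{NC}$, and we call $C$ the complexity. For reservoirs in series with transfer function $H$ we show that

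$$C=\frac1{2\pi}\int_0^\pi\ln\Big(1+\frac{|H(e^{i\omega})|^2}{\delta^2}\cot^2\frac\omega2\Big)\,\mathrm d\omega .$$

A different formula holds in parallel, and the complexity index of Pande *et al.* appears in it explicitly. Together the formulas prove forms of both of their orderings at every tolerance. Mixed structures behave differently: one of their three-reservoir examples has a complexity that is smooth on no interval of recession coefficients.

## BACKGROUND

Reservoirs in series (Nash 1957) and in parallel (Jakeman & Hornberger 1993; Harman *et al.* 2009) are the standard routing components of conceptual models. The output space approach has been carried to more general models by Arkesteijn & Pande (2013) and Pande *et al.* (2015), who estimate complexity by simulation.

Related volumes occur in information theory. The effect of a linear filter on entropy, which corresponds to zero tolerance here, goes back to Shannon (1948). Jog & Anantharam (2016) study the volume growth of constrained input sets enlarged by a Euclidean noise ball, and evaluate it explicitly for an unfiltered cube. In control theory, exact volumes are known for certain reachable sets of fixed dimension (Haddad & Halder 2023). Our set is a filtered cube enlarged by a second cube, in a dimension that grows with the record.

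Its volume is the sum of the absolute values of all minors of a convolution matrix. Signed sums of minors are Pfaffians (Okada 1989; Stembridge 1990), so the difficulty lies in the signs. The closest calculation we know is that of Ramirez Trino & Rajabpour (2025). They use a Pfaffian to sum the absolute minors of the correlation matrix of the critical Ising chain, and of matrices reducible to it. Their symbols have modulus one. The formulas below cover filters with any number of freely chosen poles, and to our knowledge they and Theorems 3 and 5 are new.

We borrow three further devices. Antiperiodic boundary conditions come from the theory of spin chains (Lieb *et al.* 1961). The sign argument for parallel reservoirs is a cyclic version of the continued fraction proof that Hurwitz matrices are totally nonnegative (Asner 1970; Holtz & Tyaglov 2012). Our decomposition into blocks, and the counting of patterns, follow the treatment of self-avoiding walks by Kesten (1963).

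The next section defines the models. The three after it treat one reservoir, series and parallel models, and arbitrary networks. Applications and conclusions follow. Proofs are collected in Appendix A, and the published theorems they use are stated in Appendix B.

## THE RESERVOIR MODELS AND THEIR OUTPUT SPACE

For a reservoir with recession coefficient $k>0$, put $a=e^{-k}$ and $d=1-a$. It turns an inflow $u$ into the outflow $Q(t)=d\sum_{j\ge0}a^ju(t-j)$. Its transfer function and the index of Pande *et al.* (2012) are

$$G(z)=\frac d{1-az},\qquad h=\frac{1-e^{-k}}{1+e^{-k}} .$$

**Assumption A: (1)** There are $R$ reservoirs. Each drains into one other reservoir or directly to the gauge, and there are no loops.

**Assumption A: (2)** Reservoir $v$ receives the effective precipitation $w_vu(t)$. The areas $w_v\ge0$ are not all zero.

**Assumption A: (3)** The forcing satisfies $0\le u(t)\le1$ for all integers $t$, and is otherwise arbitrary.

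Let $P(v)$ be the set of reservoirs on the path from $v$ to the gauge, including $v$. Its size is the *order* of $v$. The discharge is $Q(\mathbf u;t)=\sum_{j\ge0} g_ju(t-j)$, where

$$H(z)=\sum_{j\ge0}g_jz^j=\sum_vw_v\prod_{i\in P(v)}G_i(z).\tag1$$

All $g_j$ are positive. Put $\tau=\sum_jjg_j$, which is the mean travel time when the total area is one.

For $\delta>0$ define

$$\mathcal Y_N=\{\mathbf y\in\mathbb R^N:\ \text{for some forcing }\mathbf u,\ |y(t)-Q(\mathbf u;t)|\le\delta/2\text{ for }t=1,\dots,N\},$$

and let $V_N$ be its volume. Let $T_N=(g_{t-s})_{t,s=1}^N$, with $g_j=0$ for $j<0$. For any matrix $X$ write

$$\Phi(X)=\sum_{|I|=|J|}|\det X_{IJ}|,$$

where $I$ is a set of rows, $J$ is a set of columns, and the empty minor equals 1.

**Lemma 1: (Convergence bound for the volume):** Let Assumption A hold. The limit $C=\lim N^{-1}\ln\Phi(T_N/\delta)$ exists, and for every $N$,

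$$e^{NC}\le V_N/\delta^N\le(1+\tau/\delta)^Re^{NC}.$$

The proof is in Appendix A. The number $C$ thus fixes the volume up to a factor that does not depend on sample size.

## TOLERANCE-DEPENDENT COMPLEXITY OF A ONE-RESERVOIR MODEL

Consider a pair $\gamma=(I,J)$ of subsets of $\{1,\dots,n\}$ of equal size. We call $n=n(\gamma)$ its length and put $D_\gamma=\det(T_n/\delta)_{IJ}$. A time $t\ge1$ is a *balance point* if $I$ and $J$ have equally many elements in $\{1,\dots,t\}$. The pair is a *block* if $n$ is its only balance point.

**Lemma 2: (Characteristic equation for the complexity):** Let Assumption A hold. Then $\rho=e^{-C}$ is the unique positive solution of

$$\sum_{\text{blocks }\gamma}|D_\gamma|\,\rho^{n(\gamma)}=1.\tag2$$

For one reservoir nearly all of these minors vanish, and the equation can be solved.

**Corollary 1: (Complexity of one reservoir):** For $H=wG$ we have $C=\ln\lambda$, where $\lambda$ is the larger root of

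$$(\lambda-1)(\lambda-a)=\lambda wd/\delta .$$

Both statements are proved in Appendix A. For a slow reservoir of unit area, $C\sim\sqrt{k/\delta}\sim\sqrt{2h/\delta}$.

## FROM ONE RESERVOIR TO RESERVOIRS IN SERIES AND IN PARALLEL

A *cascade* is a series of reservoirs with rain on the top one only, so that $H=w\prod_iG_i$. A *parallel bank* has all reservoirs draining directly to the gauge, so that $H=\sum_iw_iG_i$. For any network define

$$S=\frac1{2\pi}\int_0^\pi\ln\Big(1+\frac{|H(e^{i\omega})|^2}{\delta^2}\cot^2\frac\omega2\Big)\,\mathrm d\omega .\tag3$$

**Theorem 1: (Complexity of reservoirs in series):** For every cascade and every $\delta>0$, $C=S$.

**Theorem 2: (Complexity of reservoirs in parallel):** For every parallel bank and every $\delta>0$,

$$C=\frac1{2\pi}\int_0^\pi\ln\Big(1+\frac{|H(e^{i\omega})|^2}{\delta^2}+\frac2\delta\sum_{i=1}^R\frac{w_i|G_i(e^{i\omega})|^2}{h_i}\Big)\,\mathrm d\omega .\tag4$$

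The proofs are in Appendix A. Without the cotangent in (3), or the last term in (4), either integral would be the information rate of a Gaussian channel with white input. These corrections come from bounding rainfall and error at every time step instead of in mean square. They depend on how the reservoirs are connected.

**Corollary 2: (Ordering by speed and by structure):** Fix $\delta$ and the total area. The complexity of a cascade increases strictly with each recession coefficient. For the same $R\ge2$ reservoirs,

$$C(\text{cascade})<C(\text{slowest reservoir alone})\le C(\text{parallel bank}),$$

however the area of the bank is divided.

## FROM SERIES AND PARALLEL MODELS TO ARBITRARY NETWORKS

**Theorem 3: (Lower bound and its case of equality):** Let Assumption A hold and fix $\delta>0$. Then $C\ge S$. Equality holds if and only if $H$ is the transfer function of a cascade.

The quantity $S$ depends only on the amplitude response $|H|$. Equality at a single tolerance therefore forces the whole response to be that of a series, and then equality holds at all tolerances.

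**Theorem 4: (Fine tolerance and slow reservoirs):** Let Assumption A hold.

(a) As $\delta\to0$, we have $C-S\to0$ and

$$C+\ln\delta\to\frac1\pi\int_0^\pi\ln|H(e^{i\omega})|\,\mathrm d\omega .$$

(b) Fix $\delta$, the connections and the areas, and let all recession coefficients tend to zero in fixed ratios. Let $n$ be the lowest order of a reservoir with positive area. Then

$$C\sim\frac1{2\sin\frac\pi{2n+2}}\Bigg(\frac2\delta\sum_{v\text{ of order }n}w_v\prod_{i\in P(v)}k_i\Bigg)^{1/(n+1)}.\tag5$$

Part (a) connects $C$ with Shannon's filter formula. Part (b) shows that in a slow network the rain falling nearest the gauge determines the complexity. If there is a single outlet reservoir and it receives rain, everything upstream is irrelevant to leading order.

Finally, consider a *uniform chain*: $R$ identical reservoirs in a row, each of area $w$. Here $H=w(G+G^2+\dots+G^R)$. The case $R=3$ is the model in Figure 4(b) of Pande *et al.* (2012).

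**Theorem 5: (Roughness of the complexity of a uniform chain):** Fix $R\ge3$, $w>0$ and $\delta>0$. The complexity of the uniform chain is a locally Lipschitz function of $k>0$ that fails to be differentiable on a dense set. For $R=3$ it fails to be differentiable whenever

$$\frac1\pi\arctan\frac{\sqrt3\,(1-e^{-k})}{3-e^{-k}}$$

is rational.

These three theorems are proved in Appendix A. The roughness comes from complex zeros of $H$. They make the minors in (2) oscillate in sign as $k$ varies, and every simple zero of such a minor is visible in $C$.

## APPLICATIONS AND EXTENSIONS

### Examples

*The ranking of two models can depend on the gauge.* Compare one reservoir with $k=s^4$ and a cascade of two reservoirs with $k=s^3$, both of unit area. By (5), as $s\to0$ their complexities are asymptotic to $s^2\delta^{-1/2}$ and $s^2(2/\delta)^{1/3}$. For fixed $\delta<1/4$ and small $s$ the single reservoir is the more complex. For fixed $\delta>1/4$ the cascade is. No index that ignores the tolerance can reproduce both rankings.

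*The two configurations of Pande et al.* Their Figure 4 compares $H=wG(1+2G)$ with $H=wG(1+G+G^2)$. Neither vanishes in the closed unit disc. By Theorem 4(a) and Jensen's formula, the difference of their complexities tends to $\ln[(1+2d)/(1+d+d^2)]>0$ as $\delta\to0$. This confirms their ranking at fine tolerance.

*Equality in Theorem 3 concerns the response, not the wiring.* Take any tree with one outlet and unit areas, and let $A_v$ be the number of reservoirs draining through $v$, itself included. Choose $e^{k_v}-1=A_v(e^k-1)$. Then $G_v(1+(A_v-1)G)=A_vG$, so induction from the headwaters gives $H=RG$. Corollary 1 applies to this network exactly.

### Why volume?

Let the total area be one, and suppose the record is pure noise, independent and uniform on $[-\delta/2,1+\delta/2]$. The probability that some rainfall series makes the model fit it is $V_N/(1+\delta)^N$. By Lemma 1 this lies between $1$ and $(1+\tau/\delta)^R$ times

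$$\exp\{-N[\ln(1+1/\delta)-C]\}.$$

Theorems 1 and 2 therefore give the exact rate at which a longer record exposes a spurious fit.

There is also a coding interpretation. With independent uniform gauge errors, the likelihood maximized over the forcing equals $\delta^{-N}$ on $\mathcal Y_N$ and zero elsewhere. The logarithm of its integral, $\ln(V_N/\delta^N)=NC+O(1)$, is the minimax regret of Shtarkov (1987). This is the penalty used in model selection by minimum description length (Rissanen 1996).

## DISCUSSION AND CONCLUSIONS

The complexity of the output space has a closed form for cascades and for parallel banks, at every tolerance and for all recession coefficients. For other networks it is characterized by (2), bounded below by the series formula, and known sharply in two limits. Theorem 5 shows that a piecewise smooth formula is already impossible for a natural three-reservoir model.

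As in Pande *et al.* (2012), the parameters are held fixed and the forcing varies. The measure describes flexibility with respect to rainfall, and is not a bound on the error of calibrated parameters. We have also assumed that one rainfall series drives the whole catchment. Separate series for the reservoirs lead to a sum of several filtered cubes, whose volume we have not determined.

## APPENDIX A: PROOFS

Dividing all areas by $\delta$, we take $\delta=1$, except in the proof of Theorem 4(a).

**Preliminaries.** Let $\|X\|$ be the sum of the absolute values of the entries of a real or complex matrix. The determinant of a sum expands as

$$\det(X+Y)_{IJ}=\sum_{\substack{I'\subset I,\ J'\subset J\\|I'|=|J'|}}\pm\det Y_{I'J'}\,\det X_{I\setminus I',\,J\setminus J'} .\tag{A1}$$

The sign is the parity of the sum of the positions of $I'$ in $I$ and of $J'$ in $J$. Hence

$$\sum_{I,J}|\det(X+Y)_{IJ}-\det X_{IJ}|\le\Phi(X)(\Phi(Y)-1),\qquad\Phi(X+Y)\le\Phi(X)\Phi(Y).\tag{A2}$$

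The absolute minors of size $r$ of $Y$ add up to at most $\|Y\|^r/r!$, so

$$\Phi(Y)\le e^{\|Y\|},\qquad\Phi(Y)\le(1+\|Y\|)^{\operatorname{rank}Y}.\tag{A3}$$

In particular $|\ln\Phi(X+Y)-\ln\Phi(X)|\le\|Y\|$. Also $\Phi(X\oplus Y)=\Phi(X)\Phi(Y)$.

Let $Z$ be the $N\times N$ matrix with $Ze_s=e_{s+1}$ for $s<N$ and $Ze_N=-e_1$. *Whenever $Z$ appears, $N$ is even.* The matrix $Z$ is orthogonal, and its eigenvalues are the roots $z=e^{i\omega}$ of $z^N=-1$, none of them real. For $\Sigma=\operatorname{diag}((-1)^s)$ we have $\Sigma Z\Sigma=-Z$.

Let $A$ have entries $1$ above the diagonal, $0$ on it and $-1$ below it. Then $A=-(Z+\dots+Z^{N-1})$, so its eigenvalue at $z$ is

$$-\frac{1+z}{1-z}=-i\cot\frac\omega2 .$$

We will also use $\prod_z|1-z|=\prod_z|1+z|=2$.

In the next two lemmas, $F=\sum f_jz^j$ has real coefficients and is analytic on the closed unit disc, and $T_N(F)=(f_{t-s})_{t,s=1}^N$.

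**Lemma A1:** There is a number $c(F)$ such that both $\ln\Phi(T_N(F))$ and $\ln\Phi(F(Z))$ equal $Nc(F)+O(1)$. The function $c$ is subadditive, and $c(-F)=c(F)\le\sum|f_j|$.

*Proof.* The matrices $T_{N+M}(F)$ and $T_N(F)\oplus T_M(F)$ differ by at most $\sum j|f_j|$ in $\|\cdot\|$. So $\ln\Phi(T_N(F))$ is additive in $N$ up to a bounded error, and Fekete's lemma gives the first estimate. The matrix $Z^j-T_N(z^j)$ has $\min(j,N)$ nonzero entries, each $\pm1$. Hence $\|F(Z)-T_N(F)\|\le\sum j|f_j|$, which gives the second. The remaining claims follow from (A2) and (A3). □

**Lemma A2:** Let $\mathcal E(X)$ be the signed sum of all minors of even size of $X$. If $F(1)\ne0$, then

$$\mathcal E(F(Z))=\prod_{\substack{z^N=-1\\0<\omega<\pi}}\Big(1+|F(z)|^2\cot^2\frac\omega2\Big)=\Big(\frac12+o(1)\Big)e^{NS(F)},$$

where $S(F)$ is (3) with $F$ in place of $H$. Consequently $c(F)\ge S(F)$.

*Proof.* In the exterior algebra of $\mathbb R^N$ let $\Omega=\sum_{s<t}e_s\wedge e_t$, the bivector of $A$. Every principal submatrix of $A$ of even size has Pfaffian 1, so $\exp\Omega=\sum_{|I|\text{ even}}e_I$. Thus

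$$\mathcal E(X)=\langle\exp\Omega,\ (\Lambda X)\exp\Omega\rangle,$$

where $\Lambda X$ is the map induced by $X$.

The space $\mathbb R^N$ is an orthogonal sum of planes, one for each root with $0<\omega<\pi$, on which $Z$ rotates through $\omega$. Let $\pi_\omega$ be their unit bivectors, suitably oriented. The eigenvalues of $A$ give $\Omega=\sum\cot(\omega/2)\pi_\omega$, so $\exp\Omega=\prod(1+\cot(\omega/2)\pi_\omega)$. The map $\Lambda F(Z)$ multiplies $\pi_\omega$ by $|F(z)|^2$, and products of distinct $\pi_\omega$ are orthonormal. This proves the product formula.

The product equals $\frac12\exp(\frac12\sum_{z^N=-1}f(z))$, where $f=\ln(|1-z|^2+|F|^2|1+z|^2)$. Since $F(1)\ne0$, the function $f$ is smooth on the circle. The sum is therefore $N$ times the mean of $f$, plus $o(1)$. That mean is $2S(F)$, because $\ln|1-z|$ has mean zero. Finally $\mathcal E\le\Phi$. □

**Proof of Lemma 1:** Write $\Phi_N=\Phi(T_N)$. The limit exists by Lemma A1, and $C=c(H)$. Since $T_{N+M}$ is lower triangular, a minor with a balance point at $N$ is the product of a minor of $T_N$ and a minor of $T_M$. So $\Phi_{N+M}\ge\Phi_N\Phi_M$, and hence $\Phi_N\le e^{NC}$.

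First allow rain only at times $-m,\dots,N$. The records that can be matched then form a translate of the zonotope generated by the columns of $[\,\mathrm{Id}\mid Y\mid T_N\,]$, where $Y$ carries the rain before time 1. By Theorem B1 its volume is $\Phi([\,Y\mid T_N\,])$.

We have $\|Y\|\le\tau$. Also $\operatorname{rank}Y\le R$, because earlier rain affects later discharge only through the $R$ storages. By (A2) and (A3) the volume lies between $\Phi_N$ and $(1+\tau)^R\Phi_N$. As $m\to\infty$ these convex sets increase to a dense subset of $\mathcal Y_N$, so $V_N$ obeys the same bounds.

This proves the upper bound and shows that $N^{-1}\ln V_N\to C$. Since $\mathcal Y_{N+M}\subset\mathcal Y_N\times\mathcal Y_M$, the sequence $V_N$ is submultiplicative. Thus $V_N\ge e^{NC}$. □

**Proof of Lemma 2:** Cutting at the balance points writes each pair uniquely as a concatenation of blocks, and its minor is the product of theirs. Let $B(x)=\sum_{\text{blocks}}|D_\gamma|x^{n(\gamma)}$. Then

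$$\sum_{N\ge0}\Phi_Nx^N=\sum_{m\ge0}B(x)^m .$$

By Lemma A1 the left side is finite for $0<x<\rho$ and infinite at $x=\rho$. So $B(x)<1$ for $x<\rho$, and $B(\rho)\ge1$. Monotone convergence gives $B(\rho)=1$. The solution is unique because $B$ is strictly increasing where finite. □

We record two related facts for later use.

(i) By (2) we may draw independent blocks with probabilities $|D_\gamma|\rho^{n(\gamma)}$ and lay them end to end. We call this the *block process*. For any pair $\gamma$ of length $N$, the probability that a block ends at $N$ and the process up to that time equals $\gamma$ is $|D_\gamma|\rho^N$.

(ii) Let $\chi_t=|J\cap[1,t]|-|I\cap[1,t]|$. If $D_\gamma\ne0$, then

$$0\le\chi_t\le R\quad\text{for all }t.\tag{A4}$$

Indeed, the chosen rows up to time $t$ are supported on columns up to time $t$, which gives $\chi_t\ge0$. The chosen columns up to time $t$ have rank at most $|I\cap[1,t]|+R$, by the storage argument above.

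**Proof of Corollary 1:** By (A4) with $R=1$, a block of length $n\ge2$ with nonzero minor has $\chi_t=1$ for $1\le t<n$. So $1\in J\setminus I$, $n\in I\setminus J$, and each intermediate time lies in both sets or in neither. Suppose some time lies in both, and let $t$ be the first. Then all chosen rows are at least $t$, so columns $1$ and $t$ are proportional and the minor vanishes.

Only the empty block of length 1 and the blocks $(\{n\},\{1\})$, $n\ge1$, remain. Equation (2) becomes $\rho+wd\rho/(1-a\rho)=1$. Put $\lambda=1/\rho>1$. □

**Proof of Theorem 1:** We first show that the minors of even size of $\mathrm{Id}+aZ$ are nonnegative. Expand $\bigwedge_{s\in J}(e_s+aZe_s)$ with $|J|$ even. In each nonzero term the indices increase, except that the last factor may be $-ae_1$. Moving that factor to the front passes an odd number of factors and cancels its sign.

Now $\Sigma(\mathrm{Id}-aZ)\Sigma=\mathrm{Id}+aZ$ and $\det(\mathrm{Id}-aZ)=1+a^N$. Jacobi's formula for the minors of an inverse gives

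$$\det\big((\mathrm{Id}-aZ)^{-1}\big)_{IJ}=\frac{\det(\mathrm{Id}+aZ)_{J^cI^c}}{1+a^N}.$$

As $N$ is even, the even minors of each $G_i(Z)$ are nonnegative. By the Cauchy–Binet formula, so are those of $H(Z)$.

Expanding each odd minor along its first row shows that the absolute odd minors add up to at most $\|H(Z)\|\le NH(1)$ times the even ones. Therefore

$$\mathcal E(H(Z))\le\Phi(H(Z))\le(1+NH(1))\,\mathcal E(H(Z)).$$

Lemmas A1 and A2 give $C=S$. □

**Proof of Theorem 2:**

*Step 1: a continued fraction.* Let $\mathcal S$ be the class of functions $F=c_0+\sum_{i=1}^nc_i/(1+b_iz)$ with $c_0\ge0$, $c_i>0$ and distinct $b_i>0$. For nonzero $F\in\mathcal S$, define $F_1$ by $1/F=\beta+zF_1$, where $\beta=1/F(0)>0$. We check the classical fact that $F_1\in\mathcal S$ and that the count $2n+\mathbf 1\{c_0>0\}$ drops by one.

This is clear for $n=0$. For $n\ge1$, $F$ decreases on the real line away from its poles. It has one zero between consecutive poles, and one to the left of all poles exactly when $c_0>0$. By degree there are no others. At each zero $\zeta<0$, $F_1$ has a simple pole with residue $1/(\zeta F'(\zeta))>0$. Finally $F_1(\infty)$ is zero if $c_0>0$ and positive if $c_0=0$. This proves the fact.

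Apply it repeatedly to $F(z)=H(-z)\in\mathcal S$. We get $F=p/q$, where the pair of polynomials $(p,q)$ arises from $(0,1)$ by finitely many steps

$$(p,q)\mapsto(q,\ zp+\beta q),\qquad\beta>0.$$

Each step keeps $q(0)>0$ and keeps the pair coprime. So the zeros of the final $q$ are poles of $F$, and $q(Z)$ is invertible.

*Step 2: signs.* Let $M(p,q)$ be the $N\times2N$ matrix with columns

$$p(Z)e_1,\ q(Z)e_1,\ \dots,\ p(Z)e_N,\ q(Z)e_N .$$

We claim that its maximal minors are nonnegative. This holds for $(0,1)$. The matrix $M(q,zp)$ is $M(p,q)$ with its first column negated and moved to the end. A maximal minor containing that column is multiplied by $-(-1)^{N-1}=1$. Next, $M(q,zp+\beta q)$ is $M(q,zp)$ times a direct sum of copies of $\left(\begin{smallmatrix}1&\beta\\0&1\end{smallmatrix}\right)$. That direct sum has no negative minor, so the claim follows by Cauchy–Binet and induction.

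*Step 3: summation.* The absolute maximal minors of $M(p,q)$ add up to $|\det q(Z)|\,\Phi(F(Z))$. By Step 2 and Theorem B2, the square of this number is the determinant of

$$(p+q)(Z)\,A\,(p+q)(Z)^{\mathsf T}+p(Z)q(Z)^{\mathsf T}-q(Z)p(Z)^{\mathsf T}.$$

The eigenvalue of this matrix at $z$ is

$$-i|q|^2\cot\frac\omega2\,\Big(|1+F|^2-2\tan\frac\omega2\,\operatorname{Im}F\Big).$$

We have $\prod_z|\cot(\omega/2)|=1$ and $\prod_z|q|^2=|\det q(Z)|^2$. Also $F(Z)=\Sigma H(Z)\Sigma$, so $\Phi(F(Z))=\Phi(H(Z))$. Replacing $z$ by $-z$, which permutes the roots, gives

$$\Phi(H(Z))^2=\prod_{z^N=-1}|W(z)|,\qquad W=|1+H|^2+2\cot\frac\omega2\,\operatorname{Im}H .$$

For a single reservoir,

$$\operatorname{Re}G+\cot\frac\omega2\,\operatorname{Im}G=\frac{d(1+a)}{|1-az|^2}=\frac{|G|^2}h .$$

Hence $W=1+|H|^2+2\sum_iw_i|G_i|^2/h_i$, which is continuous and positive. Take logarithms, divide by $2N$ and use Lemma A1. □

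**Proof of Corollary 2:** Put $\theta=a/d$, so that $G=1/(1+\theta(1-z))$. Direct calculation gives

$$|G(e^{i\omega})|^{-2}=1+\frac{\sin^2(\omega/2)}{\sinh^2(k/2)},\qquad G_i=\frac{\theta_*}{\theta_i}G_*+\Big(1-\frac{\theta_*}{\theta_i}\Big)G_iG_*,\tag{A5}$$

the second for any two reservoirs. The first identity and Theorem 1 give the monotonicity and the strict inequality.

Now let $G_*$ be the slowest reservoir, so that $\theta_*\ge\theta_i$. Since $|G_i|\le1$ on the circle, the second identity gives $\operatorname{Re}(G_i/G_*)\ge1$. A bank of total area $w$ thus has $|H|\ge w|G_*|$. By Lemma A2 and Theorem 1, $c(H)\ge S(H)\ge S(wG_*)=c(wG_*)$. □

**Proof of Theorem 3:** Lemma A2 gives $C\ge S$, and Theorem 1 gives equality for cascades.

Suppose that no $T_N$ has a negative minor. By Theorem B3, all zeros of $H$ are real and negative. But (1) is positive on the negative axis. So $H$ is a rational function without zeros, it vanishes at infinity, and its poles are among the $1/a_v$. It is therefore the transfer function of a cascade.

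It remains to prove $S<C$ when some minor is negative. In that case some block has a negative minor.

*Step 1: signs cancel.* Fix $m$ and $\eta\in\{1,-1\}$. Let $f_N(I,J)$ satisfy $|f_N|\le1$ and depend only on the parts of $I$ and $J$ in the first $m$ and last $m$ times. We claim that

$$\rho^N\sum_{I,J}f_N(I,J)\,\eta^{|I|}\det(T_N)_{IJ}\to0.\tag{A6}$$

Give a block $\gamma=(I,J)$ the sign $\eta^{|I|}\operatorname{sgn}D_\gamma$. There is a length $n$ at which both signs have positive probability. For $\eta=-1$ take $n=1$. For $\eta=1$ take the length of a negative block, and note that the block $(\{n\},\{1\})$ has minor $g_{n-1}>0$. So the mean sign of a block, given that its length is $n$, has absolute value $\kappa<1$.

In the block process, the left side of (A6) is the expectation of $f_N$ times the product of the signs up to time $N$, on the event that a block ends at $N$. Condition on all block lengths. The blocks are then independent, and $f_N$ does not involve those contained in $(m,N-m]$. Let $\nu_N$ be the number of such blocks of length $n$. The left side of (A6) is at most $\mathbb E\,\kappa^{\nu_N}$ in absolute value. Since $\nu_N\to\infty$ almost surely, (A6) follows.

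*Step 2: comparison with $H(Z)$.* For $N>2m$ write $H(Z)=T_N+Y+Y'$, where

$$Y=\sum_{j\le m}g_j\big(Z^j-T_N(z^j)\big).$$

The matrix $Y$ is supported in the first $m$ rows and last $m$ columns, and $\|Y\|\le\tau$. Also $\|Y'\|\le\tau_m=\sum_{j>m}jg_j$. By (A1),

$$\mathcal E(T_N+Y)=\sum_{I',J'}\det Y_{I'J'}\sum_{I,J}f^{I'J'}(I,J)\,\frac{1+(-1)^{|I|+|I'|}}2\,\det(T_N)_{IJ}.$$

Here $f^{I'J'}$ is zero if $I$ meets $I'$ or $J$ meets $J'$, and otherwise is the sign in (A1).

The positions of $I'$ in $I\cup I'$ depend only on the first $m$ times. The positions of $J'$ in $J\cup J'$, counted from the end, depend only on the last $m$ times. As only even $|J\cup J'|$ contributes, these determine the sign. So (A6) applies to each inner sum, and the number of inner sums is bounded in terms of $m$. Hence $\rho^N\mathcal E(T_N+Y)\to0$.

By (A2), (A3) and $\Phi_N\le\rho^{-N}$,

$$\rho^N\,|\mathcal E(H(Z))-\mathcal E(T_N+Y)|\le e^\tau(e^{\tau_m}-1).$$

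Letting $N\to\infty$ and then $m\to\infty$ gives $\rho^N\mathcal E(H(Z))\to0$. By Lemma A2, $e^{N(S-C)}\to0$. Thus $S<C$. □

**Proof of Theorem 4:** (a) Let $X$ be a real $N\times N$ matrix and $x>0$. The Cauchy–Schwarz inequality and the Cauchy–Binet formula give

$$\Phi(X)^2\le\sum_{I,J}x^{2|I|}(\det X_{IJ})^2\cdot\sum_r\binom Nr^2x^{-2r}\le\det(\mathrm{Id}+x^2X^{\mathsf T}X)\,(1+1/x)^{2N}.$$

Take $X=H(Z)/\delta$ and $x=\sqrt\delta$. Together with Theorem 3 and $\int_0^\pi\ln\cot(\omega/2)\,\mathrm d\omega=0$, this yields

$$\frac1\pi\int_0^\pi\ln|H|\,\mathrm d\omega\le S+\ln\delta\le C+\ln\delta\le\frac1{2\pi}\int_0^\pi\ln(\delta+|H|^2)\,\mathrm d\omega+\ln(1+\sqrt\delta).$$

The right side decreases to the left side as $\delta\to0$. The left side is finite because $H$ is rational.

(b) Write $k_v=s\kappa_v$ with $s\to0$. Consider a product of $l$ transfer functions with recession coefficients of order $s$, times a bounded real coefficient. By Theorem 1 its value of $c$ is given by (3). Substitute $\omega=s^{l/(l+1)}y$. By (A5) the integrand is at most $\ln(1+Ky^{-2l-2})$, with $K$ independent of $s$. So $c=O(s^{l/(l+1)})$.

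Let $G_*$ have recession coefficient $s$, and let $\beta_s\to\beta>0$. The same substitution and dominated convergence give

$$s^{-n/(n+1)}c(\beta_sG_*^n)\to\frac1{2\pi}\int_0^\infty\ln\Big(1+\frac{4\beta^2}{y^{2n+2}}\Big)\,\mathrm dy=\frac{(2\beta)^{1/(n+1)}}{2\sin\frac\pi{2n+2}}.$$

Now insert the second identity of (A5) into each factor of the terms of order $n$ in (1). Since $\theta_*/\theta_i\to\kappa_i$, this writes $H$ as $\beta_sG_*^n$ plus a remainder, where

$$\beta_s\to\sum_{v\text{ of order }n}w_v\prod_{i\in P(v)}\kappa_i .$$

The remainder consists of a fixed number of products of at least $n+1$ factors, with bounded coefficients. Since $c$ is subadditive and even, the remainder changes $c$ by $o(s^{n/(n+1)})$. This proves (5). □

**Proof of Theorem 5:** The Lipschitz property follows from Lemma A1, because $k\mapsto(g_j)$ is locally Lipschitz into $\ell^1$. Fix $k_0>0$ and write $\rho_0=\rho(k_0)$.

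*Step 1: the series (2) converges geometrically near $(k_0,\rho_0)$.* Let $k$ range over a small complex neighborhood of $k_0$. There $\sum j|g_j|$ is bounded, and the rank bound and (A4) remain valid.

A *marker* of a pair $(I,J)$ is a set of $R$ consecutive times, all in $I\setminus J$. Let $\nu(I,J)$ be the number of markers. If the minor is nonzero, (A4) shows that every marker ends at a balance point. So a block with nonzero minor has at most one marker. Therefore

$$\sum_{\text{blocks of length }N}|D_\gamma|\le2\Psi_N,\qquad\text{where }\Psi_N=\sum_{I,J}2^{-\nu(I,J)}|\det(T_N)_{IJ}| .$$

Apply (A1) with $X=T_N\oplus T_M$ and $Y=T_{N+M}-X$. As $Y$ has rank at most $R$, adding $I'$ and $J'$ to a pair changes at most $2R$ times. This destroys at most $2R^2$ markers. Thus

$$\Psi_{N+M}\le4^{R^2}\Phi(Y)\,\Psi_N\Psi_M\le K\,\Psi_N\Psi_M,\tag{A7}$$

with $K$ independent of $N$, $M$ and $k$.

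The block with $J=\{1,\dots,R\}$ and $I=\{R+1,\dots,2R\}$ contains a marker, and its minor at $k_0$ is nonzero. To see this, note that $g_j=a^jr(j)$ for a polynomial $r$ of degree exactly $R-1$. Any $R$ consecutive translates of $r$ form a basis of the polynomials of degree below $R$, so their values at $R$ points form an invertible matrix.

This block almost surely occurs infinitely often in the block process. Hence $\rho_0^N\Psi_N(k_0)\to0$. Choose $n_0$ with $K\rho_0^{n_0}\Psi_{n_0}(k_0)<1$. By continuity, this inequality persists with some $\rho_1>\rho_0$ in place of $\rho_0$, for all complex $k$ close to $k_0$. Then (A7) gives $\Psi_N(k)=O(\rho_1^{-N})$ uniformly in such $k$.

*Step 2: a simple zero destroys differentiability.* Suppose a block $\gamma_0$ has $D_{\gamma_0}(k_0)=0$ and $D'_{\gamma_0}(k_0)\ne0$. With $\operatorname{sgn}0=0$, define

$$B^\pm(k,x)=\sum_{\text{blocks }\gamma\ne\gamma_0}\operatorname{sgn}(D_\gamma(k_0))\,D_\gamma(k)\,x^{n(\gamma)}\ \pm\ D_{\gamma_0}(k)\,x^{n(\gamma_0)} .$$

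By Step 1 both functions are holomorphic near $(k_0,\rho_0)$. By (2), $B^\pm(k,\rho(k))\le1$ for real $k$ near $k_0$, with equality at $k_0$. If $C$ were differentiable at $k_0$, both compositions would have derivative zero there. Subtracting them gives $2D'_{\gamma_0}(k_0)\rho_0^{n(\gamma_0)}=0$, a contradiction.

*Step 3: simple zeros are dense.* Take the block $\gamma_j$ with $I=\{2,\dots,j+1\}$ and $J=\{1,\dots,j\}$. By Cramer's rule, $D_{\gamma_j}$ is $(-1)^jg_0^{j+1}$ times the coefficient of $z^j$ in $1/H$. With $y=(1-az)/d$,

$$\frac wH=y-1+\frac{y-1}{y^R-1}=y-1+\frac1R\sum_{\zeta^R=1,\ \zeta\ne1}\frac{\zeta(\zeta-1)}{y-\zeta}.$$

For $j\ge2$, it follows that $D_{\gamma_j}$ is a smooth nonvanishing function of $k$ times

$$\sum_{\zeta^R=1,\ \zeta\ne1}\zeta(\zeta-1)(1-d\zeta)^{-j-1}.$$

The modulus $|1-d\zeta|$ is smallest exactly at $\zeta_1=e^{2\pi i/R}$ and its conjugate, which are distinct since $R\ge3$. Put $\alpha(k)=-\arg(1-d\zeta_1)$ and $\varphi=\arg(\zeta_1(\zeta_1-1))$. Then

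$$\alpha'(k)=\frac{a\sin(2\pi/R)}{|1-d\zeta_1|^2}>0 .$$

After division by a smooth positive factor, the sum becomes

$$\cos\big((j+1)\alpha(k)+\varphi\big)+\epsilon_j(k),$$

where $\epsilon_j$ and $\epsilon_j'$ tend to zero uniformly on compact intervals as $j\to\infty$.

Fix a compact interval of positive length. For large $j$ the phase increases by more than $2\pi$ across it, so the expression has a zero there. At that zero the cosine is small, so the derivative has size $(1+o(1))(j+1)\alpha'(k)$. The zero is therefore simple, and Step 2 applies.

For $R=3$ we have $\epsilon_j=0$, $\varphi=-\pi/2$ and $\alpha=\arctan(\sqrt3\,d/(2+d))$. The expression is $\sin((j+1)\alpha)$. If $\alpha(k_0)/\pi$ is rational, it has a simple zero at $k_0$ for some $j\ge2$. □

## APPENDIX B

**Theorem B1 (Shephard 1974):** For a real $N\times L$ matrix $M$ with $L\ge N$, the volume of $M[0,1]^L$ is the sum of the absolute values of the $N\times N$ minors of $M$.

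**Theorem B2 (Okada 1989; Stembridge 1990):** Let $M$ be an $N\times L$ matrix with columns $m_1,\dots,m_L$, where $N\le L$ and $N$ is even. The sum of its $N\times N$ minors is the Pfaffian of $\sum_{i<j}(m_im_j^{\mathsf T}-m_jm_i^{\mathsf T})$. The square of the sum is therefore the determinant of that matrix.

**Theorem B3 (Aissen *et al.* 1951; Edrei 1952):** Let $g_0>0$ and $g_j=0$ for $j<0$. All minors of $(g_{t-s})_{t,s\ge1}$ are nonnegative if and only if

$$\sum_jg_jz^j=g_0\,e^{\mu z}\,\frac{\prod_i(1+\beta_iz)}{\prod_i(1-\alpha_iz)}$$

with $\mu,\alpha_i,\beta_i\ge0$ and $\sum_i(\alpha_i+\beta_i)<\infty$.
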